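# How Deep Must Local Pairwise Probabilities Go? A Threshold at Factor Three for Consensus Ranking Distributions

Claude

*Autonomous unpublished manuscript*

## Abstract

A consensus ranking distribution summarizes a law $P$ on the symmetric group $\mathfrak S_n$ by $K$ weighted local Kemeny medians. It is learnt from the probabilities of cells defined by pairwise comparisons. We ask how many comparisons per cell are needed before these probabilities determine, for every $P$, a $K$-point summary whose Kendall–Wasserstein distortion is within a factor $\lambda$ of the optimum. When $P$ has only $K$ atoms, $\lfloor\log_2K\rfloor+1$ comparisons are known to suffice. We prove that the general answer is, up to powers of $\log n$,
$$\min\{K^{1/2},\sqrt{n\log K}\}\ \text{ if }1<\lambda<3,\qquad \min\{K^{1/4},\sqrt{n\log K}\}\ \text{ if }\lambda>3 .$$
One decoding rule attains both bounds. The main tool extends a Lipschitz function from any $K$ rankings by a polynomial of degree about $K^{1/4}$, with almost no loss in the Lipschitz inequalities at these rankings.

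## 1. Introduction

Preference surveys rarely obtain a full ranking from anyone. Each respondent answers a few questions of the form "is $i$ preferred to $j$?", and the population must be described from the pooled answers. One question per respondent is enough to find a Kemeny median, since the Kemeny risk depends on pairwise probabilities only. A heterogeneous population calls for a richer summary. Clémençon & Irurozki (2026) propose the *consensus ranking distribution* (CRD), a mixture of Dirac masses at local medians, judged by its Wasserstein distance to the true law. Their COAST algorithm builds it from pairwise probabilities conditioned on a few other comparisons. They observe that all such local probabilities together characterize the law, and they work under the premise that a few of them approximate it.

In this article we ask how deep the conditioning must be. We grant exact knowledge of the joint law of every $D$ comparisons, and require a summary with $K$ atoms whose distortion is at most $\lambda$ times the best possible. We determine the smallest such $D$, up to logarithmic factors, for all $n$, all $K$ and every fixed $\lambda>1$ other than $3$. It is polynomial in $K$, although noiseless mixtures need only logarithmic depth. Its exponent falls from $1/2$ to $1/4$ exactly when $\lambda$ crosses $3$. For large $K$, transitivity caps it near $\sqrt{n\log K}$.

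Section 2 fixes notation and reviews related work. Section 3 states the theorem and proves the lower bounds. Section 4 gives the decoder and the upper bounds, and Section 5 lists open points. Four lemmas are proved in the Appendix.

## 2. Background and Preliminaries

### 2.1 Cells and Consensus Ranking Distributions

Set $m=\binom n2$. We identify a ranking with the vector $x\in\{0,1\}^m$ of its pairwise comparisons, so that the Kendall $\tau$ distance $d$ is the Hamming distance. The distance restricted to a set $O$ of coordinates is written $d_O$. The Wasserstein metric with cost $d$ is denoted by $W$. By Kantorovich duality, $W(P,Q)$ is the supremum of $\mathbb E_Pf-\mathbb E_Qf$ over 1-Lipschitz functions $f$.

A *cell of depth at most $D$* is obtained by fixing at most $D$ coordinates. We write $P\equiv_DP'$ when $P$ and $P'$ agree on all such cells. Equivalently, they have the same local pairwise probabilities $p_{i,j}(\mathcal C)$ on all cells $\mathcal C$ of positive mass and depth less than $D$. Polynomials of degree at most $D$ then have equal expectations. Depth $n-1$ determines $P$.

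The optimal distortion with $K$ atoms is
$$e_K(P)=\min_{\#\mathrm{Supp}(Q)\le K}W(P,Q)=\min_{S\subset\mathfrak S_n,\ \#S\le K}\mathbb E_P\,d(\Sigma,S).$$
It is attained by a CRD. Indeed, take the Voronoi partition of an optimal $S$ and move the mass of each part to its local median.

### 2.2 Learning from Few Comparisons

**Exact mixtures.** The closest result is Theorem 2.6 of Mao & Wu (2022). A mixture of $K$ rankings can be recovered from groups of $\lfloor\log_2K\rfloor+1$ comparisons, and this group size is optimal for large $n$. They also treat Mallows noise. Here the departure from a $K$-point law is arbitrary.

**Other low-order information.** Chierichetti et al. (2024) show that slates of size $\Theta(\sqrt n)$ are necessary and sufficient to predict all choice probabilities to constant additive error. They use polynomial approximation of the AND function, as we do. Ge et al. (2026) and Ouaguenouni et al. (2026) study which features of an electorate are identified by small queries.

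**Instance optimality.** The form of our guarantee and of our decoder comes from compressed sensing (Cohen et al., 2009). Indyk & Price (2011) give Wasserstein guarantees of this kind in the plane, with freely designed measurements. Our measurements are prescribed.

### 2.3 Conventions and Polynomial Approximation

In the upper bounds, $\varepsilon\in(0,1/10)$ is fixed and $n$ is large in terms of $\varepsilon$. The letter $C$ denotes a large absolute constant, and $\tilde O$ hides a factor $O_\varepsilon((\log n)^{C})$. "W.h.p." means with probability at least $1-n^{-100}$, for each fixed input $x$. Every random variable that we average is bounded by $n^{10}$. The total effect of failure events is therefore below $n^{-50}$, and $\xi$ denotes any such term.

A function has *type $(T,B)$* if it equals $\sum a_{\mathcal C}\mathbb I_{\mathcal C}$, with cells of depth at most $T$ and $\sum|a_{\mathcal C}|\le e^B$. Averaging preserves the type.

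**Lemma 1.** *(i) A function of type $(T,B)$, with $B\ge1$, is uniformly within $\varepsilon/2$ of a polynomial of degree $O_\varepsilon(\sqrt{TB})$.*

*(ii) If $F$ is uniformly within $\varepsilon$ of a polynomial of degree at most $D$ and $P\equiv_DP'$, then $|\mathbb E_PF-\mathbb E_{P'}F|\le2\varepsilon W(P,P')$.*

*Proof.* For $0<\eta<1/2$, the AND of $T$ bits is uniformly within $\eta$ of a polynomial of degree $O(\sqrt{T\log(1/\eta)})$ (Buhrman et al., 1999). Apply this to each cell with $\eta=\varepsilon e^{-B}/2$. For (ii), a function bounded by $\varepsilon$ is $2\varepsilon$-Lipschitz. ∎

## 3. The Depth of Consensus

### 3.1 Definition and Main Result

**Definition 1 (Consensus depth).** For $\lambda>1$, let $D_\lambda(n,K)$ be the least $D$ for which there is a map $P\mapsto Q(P)$, constant on the classes of $\equiv_D$, such that $Q(P)$ has at most $K$ atoms and
$$W(P,Q(P))\le\lambda\,e_K(P)\quad\text{for every law $P$ on }\mathfrak S_n.$$

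**Theorem 1 (Threshold at three).** *Let $\alpha=1/2$ if $1<\lambda<3$, and $\alpha=1/4$ if $\lambda>3$. There are constants $c_\lambda,C_\lambda>0$ such that, for all $n\ge3$ and $2\le K\le n!$,*
$$\frac{c_\lambda\,\Delta}{\sqrt{\log n}}\le D_\lambda(n,K)\le C_\lambda\,\Delta\,(\log n)^C,\qquad \Delta=\min\{K^\alpha,\sqrt{n\log K}\}.$$

**Remark 1 (Surveys and trees).** If each respondent answers at most $D$ comparisons, even adaptively chosen ones, the law of the answers depends only on the class of $P$. The lower bounds thus hold however many respondents there are. The upper bounds require overlapping cells. A single comparison tree needs depth $K-1$ just to separate the identity from $K-1$ disjoint adjacent transpositions.

### 3.2 Indistinguishable Distributions

For $2k\le n$, identify $u\subset\{1,\dots,k\}$ with the product of the transpositions $(2i-1,2i)$, $i\in u$. This embeds $\{0,1\}^k$ isometrically in $\mathfrak S_n$, and each comparison reads at most one bit. Let $\pi_j$ be the uniform law on sets of size $j$.

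**Lemma 2 (Matching moments).** *For every integer $w\ge2$ and every $\eta>0$ there is an integer $\gamma\ge2$ with the following property. If $D\ge1$ and $k\ge\gamma D^2$, there are laws $\mu\equiv_D\nu$ on $\{0,1\}^k$, with disjoint supports, such that*
$$W(\mu,\pi_1)\le\eta,\qquad W\big(\nu,(1-\tfrac1w)\pi_0+\tfrac1w\pi_w\big)\le\eta .$$

Since $D_\lambda\ge1$ always, bounded parameters are covered by decreasing $c_\lambda$ in the next two proofs.

**Proposition 1 (Below three).** *If $\lambda<3$ and $K\le n^2$, then $D_\lambda(n,K)\ge c_\lambda\sqrt{\min(K,n)}$.*

*Proof.* Fix an integer $b\ge3$ with $3-6/b>\lambda(1+1/b)$. Put $k=\lfloor\min(K-1,n/4)/b\rfloor$, which we may assume large in terms of $b$. Take $\mu,\nu$ from Lemma 2 with $w=b$, $\eta=b^{-2}$ and $D=\lfloor\sqrt{k/\gamma}\rfloor$.

Form $b$ blocks of $k$ bits, using at most half of the items. Let $\mu_j,\nu_j$ be the copies of $\mu,\nu$ on block $j$, all other bits being zero. Put $K'=(b-1)k+1<K$. Let $P_*$ be uniform on $K-K'$ *padding* rankings, which differ from the identity and permute only the unused items. For a small $\tau>0$, the laws
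$$P_i=(1-\tau)P_*+\frac\tau b\Big(\nu_i+\sum_{j\ne i}\mu_j\Big),\qquad 1\le i\le b,$$
are all equivalent at depth $D$. Taking as atoms the padding rankings, the identity and the singletons outside block $i$ gives
$$e_K(P_i)\le\frac\tau b\Big(1+\frac1b\Big).\tag{1}$$

Let $Q$ have support $Z$ with $\#Z\le K$. If $Z$ misses a padding ranking, then $W(P_i,Q)\ge(1-\tau)/K$, which exceeds $\lambda e_K(P_i)$ for small $\tau$. So assume that $Z$ has at most $K'$ other points. It then misses a fraction $\beta\ge(k-1)/(bk)$ of the singletons.

On $Z\cup\{\mathrm{id}\}$, let $v_i$ equal $-1$ at singletons of block $i$, $1/(b-1)$ at other singletons, and $0$ elsewhere. Define the 1-Lipschitz function
$$f_i(x)=\min_{z\in Z\cup\{\mathrm{id}\}}\{v_i(z)+d(x,z)\}.$$
Since $f_i\le v_i$ on $Z$ and $\sum_iv_i=0$, we have $\sum_i\mathbb E_Qf_i\le0$. Moreover $f_i=v_i$ at singletons in $Z$, and $f_i\ge1$ at the other singletons. Also $f_i\ge0$ at the identity and at padding rankings, and $f_i\ge-1$ everywhere.

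Let $u$ be a uniform $b$-subset of block $i$. We have $d(u,z)\ge b-1$ unless $z$ inverts fewer than $2b$ of the $k$ pairs of that block and $u$ contains two of them. A union bound over the at most $bk$ non-padding atoms shows that $f_i(u)\ge b-2$ with probability at least $1-2b^5/k$.

We now add the contributions of missed singletons, retained singletons and $b$-sets, and subtract $\eta$. This gives
$$\frac1\tau\sum_iW(P_i,Q)\ge\beta(b-1)+(1-\beta)+\Big(1-\frac2b-\frac{2b^5}k\Big)-\frac1b\ge3-\frac6b.$$
By (1), $W(P_i,Q)>\lambda e_K(P_i)$ for some $i$. Hence $D_\lambda>D$. ∎

**Proposition 2 (Any factor).** *For every $\lambda>1$, $D_\lambda(n,K)$ is at least $c_\lambda K^{1/4}$ if $K\le n^2$, and at least $c_\lambda\sqrt{n\log K/\log n}$ if $n^2<K\le n!$.*

*Proof.* We compose moment-matching pairs blockwise, as in Sherstov (2013). Apply Lemma 2 with $w=2$ and $\eta=1/(20\lambda)$. Suppose that $k\ge\gamma$, $2kt\le n$ and $k^{2t}\le K$, and put $D=\lfloor\sqrt{k/\gamma}\rfloor$.

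Let $V=\sum_{i\le t/10}\binom ti\le2^{0.47t}$. Greedy packing gives a code in $\{0,1\}^t$ with distances above $t/10$ and at least $2^t/V>V$ words. Some nonzero signed measure on this code therefore annihilates all $V$ monomials of degree at most $t/10$. Draw a word $s$ from its normalized positive part. Then fill $t$ blocks of $k$ bits independently, from $\mu$ or $\nu$ according to $s_i$. This defines $P$, and the negative part defines $P'$.

A cell of depth at most $Dt/10$ fixes more than $D$ bits in at most $t/10$ blocks. Its probability given $s$ depends on those coordinates of $s$ only, so $P$ and $P'$ agree on it. Since $\mu$ and $\nu$ have disjoint supports, $W(P,P')>t/10$.

At most $k^{2t}$ strings have weight at most two in every block. Hence $e_K(P)$ and $e_K(P')$ are at most $t\eta$. A common output would force $W(P,P')\le2\lambda t\eta=t/10$, so $D_\lambda>Dt/10$.

For $K\le n^2$, take $t=1$ and $k=\lfloor\sqrt K/2\rfloor$. Otherwise take $t=\max\{1,\lfloor\log K/(2\gamma\log n)\rfloor\}$ and $k=\lfloor n/(2t)\rfloor$. Here $k\ge\gamma$ for large $n$, because $\log K\le n\log n$. ∎

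Together these propositions give the lower bound of Theorem 1.

## 4. Decoding CRDs from Shallow Cells

### 4.1 The Decoder

> **Parsimonious decoding**
>
> (Input) The probabilities under $P$ of all cells of depth at most $D$.
>
> 1. (Fit) Among all laws with these cell probabilities, choose a law $P_0$ minimizing $e_K$.
> 2. (Output) Return an optimal CRD $Q_0$ of $P_0$ with at most $K$ atoms.

The minimum exists by compactness. The analysis rests on two approximation results. In both, $S$ is a set of at most $K$ rankings and $f$ is 1-Lipschitz on $\mathfrak S_n$.

**Proposition 3 (Envelopes).** *There is a polynomial $q$ of degree $\tilde O(\sqrt{n\log K})$ such that, on $\mathfrak S_n$,*
$$f(x)-\varepsilon\le q(x)\le\min_{z\in S}\{f(z)+(1+\varepsilon)d(x,z)\}+\varepsilon .$$
*If $K\le n^3$, there is also such a polynomial of degree $\tilde O(\sqrt K)$.*

**Proposition 4 (Extensions).** *If $K\le2n^2$, there is a polynomial $q$ of degree $\tilde O(K^{1/4})$ such that*
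$$|q(x)-f(z)|\le(1+\varepsilon)d(x,z)+\varepsilon\qquad\text{for all }x\in\mathfrak S_n,\ z\in S.$$

*Proof of the upper bound in Theorem 1.* In either proposition, changing $q$ pointwise by at most $\varepsilon$ gives a function $F$ satisfying the inequalities without the additive $\varepsilon$. Write $e=e_K(P)\ge e_K(P_0)$ and $\omega=W(P,Q_0)$, so that $W(P,P_0)\le\omega+e$. Once $D$ reaches the degree bound, Lemma 1 gives
$$\mathbb E_PF\le\mathbb E_{P_0}F+2\varepsilon(\omega+e).$$

First use Proposition 3 with $S=\mathrm{Supp}(Q_0)$. We get
$$\mathbb E_Pf\le\mathbb E_PF\le\mathbb E_{Q_0}f+(1+\varepsilon)e+2\varepsilon(\omega+e).$$
The supremum over $f$ yields $\omega\le\frac{1+3\varepsilon}{1-2\varepsilon}\,e$.

Next let $Q_1$ be an optimal CRD of $P$, and use Proposition 4 with $S=\mathrm{Supp}(Q_0)\cup\mathrm{Supp}(Q_1)$. We get
$$\mathbb E_Pf\le\mathbb E_{Q_1}f+e\le\mathbb E_PF+(2+\varepsilon)e\le\mathbb E_{Q_0}f+(3+2\varepsilon)e+2\varepsilon(\omega+e),$$
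so that $\omega\le\frac{3+4\varepsilon}{1-2\varepsilon}\,e$.

Choosing $\varepsilon$ small in terms of $\lambda$ settles $K\le n^2$. For $K>n^2$, we have $\sqrt{n\log K}\le K^{1/4}\sqrt{2\log n}$, so the first bound suffices. Bounded $n$ is covered by $D_\lambda\le n-1$. ∎

### 4.2 Building the Polynomials

We normalize $f$ to vanish at one ranking, and extend it to a 1-Lipschitz function on the cube by $x\mapsto\min_{\sigma\in\mathfrak S_n}\{f(\sigma)+d(x,\sigma)\}$.

The first lemma handles coordinates on which many points of $S$ disagree. It moves each point almost geodesically towards $x$ until these coordinates can be dealt with by sampling.

**Lemma 3 (Reduction).** *Let $S$ consist of at most $K\le n^3$ points in a cube of dimension at most $m$, and let $1\le L\le K$. There is a randomized decision tree of depth $\tilde O(K/L)$, each realization of which has $e^{\tilde O(1)}$ non-aborting leaves. Such a leaf outputs a set $O$ of coordinates and, for each $z\in S$, a point $\tilde z$ and a number $r_z\in[0,2m]$. The following hold.*

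*(a) On each coordinate outside $O$, fewer than $L$ of the points $\tilde z$, counted with multiplicity, differ from the majority value.*

*(b) W.h.p. the tree does not abort and, for all $z\in S$,*
$$d_O(x,\tilde z)\le r_z,\qquad d(z,\tilde z)+r_z+d_{O^c}(x,\tilde z)\le(1+\varepsilon)d(x,z).$$

The second lemma handles the remaining coordinates. It sums over all clusters of points that overlap $x$, which avoids searching for the right cluster. This is the source of the gain from $K^{1/2}$ to $K^{1/4}$.

**Lemma 4 (Sparse families).** *Let $S$ be a family of at most $2n^2$ subsets of a set of at most $m$ coordinates. Suppose each coordinate lies in fewer than $L$ members. For every 1-Lipschitz $g$ with $g(\emptyset)=0$, there is a function $G$ of type $(\tilde O(L),\tilde O(1))$ such that*
$$|G(x)-g(z)|\le(1+C\varepsilon)d(x,z)+\xi\qquad\text{for all $x$ and all }z\in S.$$

The third lemma exploits transitivity.

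**Lemma 5 (Redundant comparisons).** *Let $\Gamma$ contain each pair of items independently with probability $p$. W.h.p., for all rankings simultaneously, the outcomes of the comparisons in $\Gamma$ are implied by $O(n\log^3n)$ of them.*

*Proof of Proposition 3.* Let $K\le n^3$ and apply Lemma 3 with $L=1$. Outside $O$, all the points $\tilde z$ equal one string $y$. Let $F(x)$ be the expectation of
$$\min_z\{f(z)+d(z,\tilde z)+r_z\}+d_{O^c}(x,y),$$
with value $0$ upon aborting. This expression is affine on each leaf, so $F$ has type $(\tilde O(K),\tilde O(1))$. By (b) and the triangle inequality, on the whole cube,
$$f(x)-\xi\le F(x)\le\min_{z\in S}\{f(z)+(1+\varepsilon)d(x,z)\}+\xi.\tag{2}$$
Lemma 1 gives degree $\tilde O(\sqrt K)$.

For general $K$, put $M=\lceil C\varepsilon^{-2}\log(Kn)\rceil$. Give the pairs independent uniform labels in $[0,1]$, and let $\Gamma_p$ contain those with label at most $p$. Let $N_z(p)$ count the disagreements between $x$ and $z$ on $\Gamma_p$.

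Start from the largest power of two $p\le1/m$, and double $p$ until $\min_zN_z(p)\ge M$ or $p=1$. Abort if then $\min_zN_z(p)>5M$, or if $\Gamma_p$ violates the conclusion of Lemma 5. Otherwise output
$$\min_z\Big\{f(z)+\frac{N_z(p)}{p(1-\varepsilon/3)}\Big\}.$$

By Chernoff's bound, w.h.p. $|N_z(p)-p\,d(x,z)|\le\frac\varepsilon4\max\{M,p\,d(x,z)\}$ for all $z$ and all these $p$. A count below $M$ then stays below $5M$ after one doubling, and the initial counts are below $M$. So w.h.p. there is no abort. At the stopping value, every fraction above lies between $d(x,z)$ and $(1+\varepsilon)d(x,z)$. The expected output therefore satisfies (2).

For each $p$ there are at most $K(m+1)^{5M}$ non-aborting answer patterns. On $\mathfrak S_n$, each is empty or is a cell of depth $O(n\log^3n)$. The type is thus $(\tilde O(n),\tilde O(\log K))$, and Lemma 1 concludes. ∎

*Proof of Proposition 4.* Apply Lemma 3 with $L=\lceil\sqrt K\rceil$. At a non-aborting leaf, identify each $u\in\{0,1\}^{O^c}$ with the set of coordinates where it differs from the majority string. Define the 1-Lipschitz function
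$$g(u)=\min_z\{f(\tilde z)+r_z+d_{O^c}(u,\tilde z)\}.$$
When (b) holds, $|g(\tilde z)-f(\tilde z)|\le r_z$. The upper bound is immediate. For the lower bound, every $z'$ satisfies
$$f(\tilde z')+r_{z'}+d_{O^c}(\tilde z,\tilde z')\ge f(\tilde z)-d_O(\tilde z,\tilde z')+d_O(x,\tilde z')\ge f(\tilde z)-r_z .$$

By (a), Lemma 4 applies to $g-g(\emptyset)$. Adding $g(\emptyset)$ back gives a function $G$ attached to the leaf. When (b) holds,
$$|G(x)-f(z)|\le(1+C\varepsilon)d_{O^c}(x,\tilde z)+r_z+d(z,\tilde z)+\xi\le(1+C\varepsilon)(1+\varepsilon)d(x,z)+\xi .$$
Multiply each $G$ by the indicator of its leaf, sum over leaves, and average over the tree. The result has type $(\tilde O(K/L+L),\tilde O(1))$. Apply Lemma 1 and rescale $\varepsilon$. ∎

## 5. Conclusion and Perspectives

We have determined, up to logarithmic factors, the depth at which local pairwise probabilities fix a near-optimal $K$-point summary of an arbitrary ranking distribution. The case $\lambda=3$ and the exact logarithmic factors remain open. The theorem concerns the information contained in exact cell probabilities. It does not provide a polynomial-time decoder, nor a sharp bound on the number of respondents needed to estimate these probabilities.

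## A. Technical Proofs

### Proof of Lemma 2

We adapt the quadratically spaced nodes of Špalek (2008). Let $\gamma\ge2w$ and $a_j=\gamma j^2$ for $1\le j\le D$. Put
$$\Pi(a)=\prod_{j=1}^D(1-a/a_j),\qquad\Omega(a)=a(a-1)(a-w)\Pi(a).$$
At each of the $D+3$ roots of $\Omega$, set $\psi(a)=(w-1)/\Omega'(a)$. By Lagrange interpolation, $\sum_a\psi(a)q(a)=0$ whenever $\deg q\le D+1$.

For a cell $\mathcal C$ of depth at most $D$, $\pi_a(\mathcal C)$ is a polynomial in $a$ of degree at most $D$. Thus $\sum_a\psi(a)\pi_a$ vanishes on all such cells. Let $\nu$ and $\mu$ be its normalized positive and negative parts. They have disjoint supports and satisfy $\mu\equiv_D\nu$.

We have $\psi(0)=1-1/w$, $\psi(1)=-1/\Pi(1)$ and $\psi(w)=1/(w\Pi(w))$. Both $\Pi(1)$ and $\Pi(w)$ lie in $[1-2w/\gamma,1]$. Furthermore,
$$|a_j\Pi'(a_j)|=\frac{(D+j)!\,(D-j)!}{2\,(D!)^2}\ge\frac12 .$$
Hence $|\psi(a_j)|\le8w/a_j^2$ and $\sum_ja_j|\psi(a_j)|\le14w/\gamma$.

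A 1-Lipschitz function vanishing at $\emptyset$ is bounded by $a$ in absolute value on sets of size $a$. By duality, both distances in the statement tend to zero as $\gamma\to\infty$, uniformly in $D$ and $k$. ∎

### Proof of Lemma 3

Put $\theta=\varepsilon/(C\log n)$ and $H=\lceil C\theta^{-4}\log n\rceil$. Start with $\tilde z=z$, and run the following round for $R=m,m/2,m/4,\dots$

1. Let $O$ be the set of coordinates on which each of the two values is taken by at least $L$ of the $\tilde z$. If $O=\emptyset$, stop with $r_z=0$. Otherwise abort if $R<1$ or $\#O>RK/L$.
2. Read $x$ on $N=\lceil H\,\#O/R\rceil$ independent uniform coordinates of $O$. Let $s_z$ be $\#O/N$ times the number of disagreements with $\tilde z$. Abort if the first point has more than $3H$ disagreements.
3. If $\min_zs_z\ge\theta R$, stop with $r_z=s_z+\theta^2R$.
4. Otherwise let $z_0$ minimize $s_z$. For each $z$ with $s_z\ge R/3$, overwrite $\tilde z$ on $O$ by $\tilde z_0$.

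Property (a) holds by construction. There are $O(\log n)$ rounds. Each reads at most $HK/L+1$ coordinates and has at most $(N+1)^{3H}$ non-aborting outcomes. This gives the bounds on depth and leaves.

We claim that w.h.p. each round starts with $d_O(x,\tilde z)\le R$ for all $z$. This is true initially. Assume it for some round with $O\neq\emptyset$. Every coordinate of $O$ separates $x$ from at least $L$ points, so $R\ge1$ and $L\,\#O\le KR$. Step 1 therefore does not abort.

Each count in step 2 has mean at most $H+1$, and each draw contributes at most $R/H$ to $s_z$. By Bernstein's inequality, w.h.p. step 2 does not abort and $|s_z-d_O(x,\tilde z)|\le\theta^2R$ for all $z$.

If step 4 is reached, then $d_O(x,\tilde z_0)\le2\theta R$. After that step all points are within $R/2$ of $x$ on $O$. Coordinates outside $O$ are unchanged, so $O$ can only shrink. This proves the claim.

Finally consider $\Phi_z=d(z,\tilde z)+d(x,\tilde z)$, initially equal to $d(x,z)$. By the triangle inequality, overwriting increases $\Phi_z$ by at most $2d_O(x,\tilde z_0)\le4\theta R$. It happens only when $\Phi_z\ge d_O(x,\tilde z)\ge R/4$. Each round thus multiplies $\Phi_z$ by at most $1+16\theta$.

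At a stop in step 3 we have $\Phi_z\ge\theta R/2$, so
$$0\le r_z-d_O(x,\tilde z)\le2\theta^2R\le4\theta\Phi_z.$$
The product of all these factors is at most $1+\varepsilon$, which proves (b). ∎

### Proof of Lemma 4

We treat points as sets, write $|x|$ for the size of $x$, and call the members of $S$ *centres*.

**Local extensions.** For $A\subset S$, let $U_A$ be the union of its members. Apply (2) to $g$ and $A\cup\{\emptyset\}$, in the cube of subsets of $U_A$. This gives a function $F_A$ of type $(\tilde O(\#A),\tilde O(1))$ such that
$$|F_A(x)-g(z)|\le(1+\varepsilon)\,d(x\cap U_A,z)+\xi\qquad\text{for }z\in A\cup\{\emptyset\}.\tag{3}$$
For $A=\emptyset$ take $F_A=0$.

**Clusters.** Put $H=\lceil C\varepsilon^{-1}\log n\rceil$ and $\Lambda=2H/\varepsilon$. Give each coordinate an independent unit-rate Poisson process of *marks*. A mark on a coordinate of $x$ is a *hit*. At time $t$, using only marks up to that time, define the following.

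- The *sketch* of a nonempty centre $z$ consists of its marks up to time $\min(t,\Lambda/|z|)$. The centre is *active* if its sketch contains at least $H$ hits.
- Two active centres are adjacent if they share a hit. A *cluster* is a connected component for this relation.
- The *core* of a cluster consists of its members that were already active at time $t/2$. The union of the core is the cluster's *territory*.
- The *record* of a cluster consists of all marks of its members, together with the sketches of all centres containing a hit of a member.
- A cluster is *light* if its record has at most $8\Lambda$ hits and at most $16\Lambda^3L$ marks.

We observe clusters at the $O(\log n)$ powers of two in $[1/m,4\Lambda]$. Except at the last time, each observed cluster is contained in a *parent* at the next time. Records grow from child to parent, so children of light clusters are light. A light cluster is *final* if it has no light parent. Define
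$$G_0(x)=\sum_{\mathcal G\text{ final}}F_{\mathrm{core}(\mathcal G)}(x),\qquad G=\mathbb E\,G_0 .$$

**Type.** Fix the marks. By telescoping,
$$G_0=\sum_{\mathcal G\text{ light}}\Big(F_{\mathrm{core}(\mathcal G)}-\sum_{\mathcal G'\text{ child of }\mathcal G}F_{\mathrm{core}(\mathcal G')}\Big).\tag{4}$$
Suppose $\mathcal G$ is a light cluster for $x$ at time $t$. Consider the cell of inputs that agree with $x$ on the coordinates of its record. Its depth is at most $16\Lambda^3L$.

Throughout this cell, the members of $\mathcal G$ have the same hits and activation times. Every other centre containing one of these hits remains inactive, because its sketch is in the record. Hence $\mathcal G$ remains a light cluster, with the same record, core, children and cores of children. For given $\mathcal G$ and $t$, these cells therefore partition the event that $\mathcal G$ is a light cluster.

The set of coordinates carrying the hits of the record is itself an input in the cell, of size at most $8\Lambda$. Together with $t$ and one member, it determines both $\mathcal G$ and the cell. So only $e^{\tilde O(1)}$ cells occur in (4). Every member contains a hit, so a light cluster has at most $8\Lambda L$ members. Thus $G_0$ and $G$ have type $(\tilde O(L),\tilde O(1))$.

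**Relevant centres are captured.** Call $z$ *relevant* if $|x\cap z|\ge\varepsilon\max(|x|,|z|)>0$. Fix such a $z$, and take the observed time $t$ with $2\Lambda\le t|x|<4\Lambda$. Poisson tail bounds show that w.h.p. all of the following hold.

- The centre $z$ receives $H$ hits by time $\min(t/2,\Lambda/|z|)$, since the mean is at least $\varepsilon\Lambda=2H$.
- There are at most $8\Lambda$ hits in total by time $t$.
- The $H$-th hit overall occurs after time $H/(2|x|)$. Hence every active $z'$ has $|z'|\le2\Lambda|x|/H$, and so $t\le\Lambda^2/|z'|$.
- Every nonempty centre $z'$ has at most $2\Lambda^2$ marks by time $\Lambda^2/|z'|$.

The record of the cluster of $z$ at time $t$ then involves at most $8\Lambda L$ centres, each contributing at most $2\Lambda^2$ marks. This cluster is light, and its core contains $z$. Cores grow from child to parent, so w.h.p. $z$ lies in the core of a final cluster.

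**Territories barely overlap.** Let $k_c(t)$ be the number of clusters at time $t$, light or not, whose territory contains the coordinate $c$. The number of final clusters whose territory contains $c$ is at most
$$1+\sum_t(k_c(t)-1)_+ ,\tag{5}$$
where the sum is over observed times. Indeed, after the first time at which a final cluster covers $c$, its ancestors also cover $c$, and they are not light.

We bound (5) by sprinkling. Fix $t$, and call a centre *old* if it is active at time $t/2$. For $s\in[t/2,t]$, let $N(s)$ count the clusters at time $s$ that have an old member. The number of these in which an old member contains $c$ is nonincreasing in $s$, and equals $k_c(t)$ at $s=t$. A hit on $c$ merges all of them. Hits arrive at rate one on each $c\in x$, so
$$\frac t2\;\mathbb E\sum_{c\in x}(k_c(t)-1)_+\le\mathbb E\,[N(t/2)-N(t)]\le\mathbb E\,(N(t/2)-1)_+ .\tag{6}$$

Distinct clusters have disjoint sets of at least $H$ hits. Thus $\mathbb E N(t/2)\le t|x|/(2H)$.

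If $z$ is relevant, w.h.p. its $H$-th hit precedes time $\Lambda/|z|$. On this event, at time $t/2$ either $z$ has fewer than $H$ hits, or it is active and all its hits belong to one cluster. In both cases, $H\,(N(t/2)-1)_+$ is at most the number of hits on $x\setminus z$, whose mean is $t|x\setminus z|/2$.

There are at most $\varepsilon H$ observed times. Write $Y=\sum_{\mathcal G\text{ final}}|x\cap U_{\mathrm{core}(\mathcal G)}|$. Then (5) and (6) give
$$\mathbb EY\le(1+\varepsilon)|x|,\qquad\text{and}\qquad\mathbb EY\le|x|+\varepsilon|x\setminus z|+\xi\quad\text{if $z$ is relevant.}\tag{7}$$

**Accuracy.** Let $z$ be relevant. Apply (3) with $z$ to the final cluster whose core contains it, and with $\emptyset$ to the other final clusters. Since $z$ lies inside the first territory, w.h.p.
$$|G_0(x)-g(z)|\le(1+\varepsilon)\big(Y+|z|-2|x\cap z|\big)+\xi .$$
By (7), $|G(x)-g(z)|\le(1+\varepsilon)^2d(x,z)+\xi$.

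If $z$ is not relevant, then $d(x,z)\ge(1-2\varepsilon)(|x|+|z|)$. Applying (3) with $\emptyset$ to every final cluster gives
$$|G(x)-g(z)|\le(1+\varepsilon)^2|x|+|z|+\xi\le(1+C\varepsilon)d(x,z)+\xi .\qquad∎$$

### Proof of Lemma 5

The expansion argument follows ideas from sorting in rounds (Pippenger, 1987; Alon & Azar, 1988). Put $s=\lceil C(\log n)/p\rceil$ and $h=\lceil\log_2n\rceil+2$. W.h.p. the graph $\Gamma$ has two properties.

1. Any two disjoint sets of $s$ items are joined by an edge. The failure probability is at most $n^{2s}e^{-ps^2}$.
2. For all sets $U\subset I$ of items with $\#U\le12sh$, only $O(\#I\log^2n)$ edges inside $I$ meet $U$. The mean is of this order, and Chernoff's bound beats the at most $(2n)^{\#I}$ choices of $(U,I)$ of each size.

Fix any ranking and orient the edges along it. Split an interval $I$ of the ranking into halves $I_1$ and $I_2$. Call an item of $I_1$ *poor* if it has fewer than $s$ strict descendants in $I_1$. Call an item of $I_2$ poor if it has fewer than $s$ strict ancestors in $I_2$. By property 1, an edge from $I_1$ to $I_2$ with no poor endpoint is implied by a longer directed path.

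We claim that $I_1$ has fewer than $6sh$ poor items. Otherwise $s\le n$, and we can form consecutive blocks $B_1,\dots,B_h$ of $6s$ poor items each. Put $B_h'=B_h$. Given $B'_{j+1}$ of size at least $5s$, choose a maximal $Z\subset B_j$ with $\#Z\le2s$ and at most $2\,\#Z$ neighbours in $B'_{j+1}$.

If $\#Z\ge s$, property 1 would give $Z$ more than $4s$ neighbours. So $\#Z<s$, and $B_j'=B_j\setminus Z$ has at least $5s$ items. By maximality, every nonempty $X\subset B'_j$ with $\#X\le s$ has more than $2\,\#X$ neighbours in $B'_{j+1}$. Any item of $B_1'$ therefore has at least $\min(2^{h-1},s)=s$ descendants in $B_h$. This contradicts its being poor.

The same bound holds for $I_2$ by symmetry. By property 2, only $O(\#I\log^2n)$ edges from $I_1$ to $I_2$ are not implied by longer paths. Summing over the recursive bisection of the ranking leaves $O(n\log^3n)$ such edges in total. They form the transitive reduction of the orientation, and so imply all its other edges. ∎
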